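# A converse of the Kantorovich-type criterion for inexact Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantorovich-type criteria for inexact Newton methods with residual controls of order $1+\beta$, $0\le\beta\le1$, are sufficient conditions. We ask whether they are necessary for an individual equation, when convergence is required for every admissible choice of residuals. For a $C^2$ operator on a Banach space and initial points near a regular zero, we determine the largest tolerance to first order. It is given by an optimal control problem on the unit sphere in which $\beta$ is the discount rate. If the second derivative at the zero does not vanish, it follows that a Kantorovich-type condition is necessary in Hilbert spaces of real dimension at least two for every $\beta<1$. The constant degenerates like $(1-\beta)^2$, this order is sharp, and necessity fails for $\beta=1$. For $\beta=0$, necessity holds in every Banach space of real dimension at least two. In that setting we also prove that an everywhere defined operator, with derivative Lipschitz on bounded sets, gives convergence to a regular zero for all forcing bounds below one only if it is affine on a ball whose boundary contains the initial point.

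**Keywords:** Nonlinear equation; Inexact Newton methods; Kantorovich-type theorem; Residual control; Discounted optimal control

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a continuously differentiable map from an open subset $D$ of a Banach space $X$ into a Banach space $Y$. Complex spaces are regarded as real ones. Fix $x_0\in D$ with $F'(x_0)$ invertible, put $\alpha=\|F'(x_0)^{-1}F(x_0)\|>0$, and let $\gamma$ be a Lipschitz constant of $F'(x_0)^{-1}F'$ on a suitable ball about $x_0$. By Kantorovich's theorem [9], Newton's method converges if $\alpha\gamma\le1/2$.

The inexact Newton method leaves a residual in each linear equation:

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n)+r_n,\qquad n=0,1,\dots. \tag{1.2}$$

Its local theory goes back to Dembo, Eisenstat and Steihaug [4] and Ypma [12]; see also [5,10]. Shen and Li [11] studied its semilocal convergence under the control

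$$\|F'(x_0)^{-1}r_n\|\le\eta\,\|F'(x_0)^{-1}F(x_n)\|^{1+\beta},\qquad 0\le\beta\le1. \tag{1.3}$$

They gave a criterion for each $\beta$, which for $\beta=0$ reads

$$\alpha\gamma\le\frac{(1-\eta)^2}{(1+\eta)\bigl(2(1+\eta)-\eta(1-\eta)^2\bigr)}. \tag{1.4}$$

Other criteria for $\beta=0$ are due to Guo [8] and to Ferreira and Svaiter [6]. Argyros and George [1] refined the semilocal analysis by using restricted convergence domains.

All these conditions are sufficient ones. For the exact method no converse is possible for an individual equation. For example, Newton's method solves $(\xi_1,\xi_2+\xi_1^2)=0$ in two steps, however large $\alpha\gamma$ is. A theorem on (1.2)–(1.3), however, asserts convergence for *every* choice of the residuals. This suggests the following question.

*If all sequences allowed by (1.3) converge for a given equation, must a Kantorovich-type criterion hold? How does the answer depend on $\beta$?*

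Call steps and sequences satisfying (1.2)–(1.3) *admissible*. Call $\eta\ge0$ *safe* if every admissible iterate from $x_0$ lies in $D$ and has an invertible derivative, and every admissible sequence converges to a *regular* zero, that is, a zero at which $F'$ is invertible. Any number between $0$ and a safe one is safe. If $\eta\alpha^\beta\ge1$, the constant sequence is admissible, so $\eta$ is not safe. We therefore study the margin

$$\delta^*=1-\eta^*\alpha^\beta\ge0,\qquad \eta^*=\sup\{\eta:\eta\text{ is safe}\}. \tag{1.5}$$

Our results are as follows.

1. If $\alpha\gamma$ is small, then $\delta^*=\alpha V_\beta+O(\alpha^2\gamma^2+\alpha\omega)$, uniformly in $\beta$ and in the space (Theorem 3.1). Here $\omega$ measures the variation of the second derivative, and $V_\beta$ is the value of a control problem with discount rate $\beta$.

2. Let $X$ be a Hilbert space with $\dim X\ge2$, and let $\beta<1$. If $\alpha\gamma$ and $\omega/\gamma$ are small compared with $(1-\beta)^2$, then
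$$\kappa(1-\beta)^2\alpha\gamma\le\delta^*\le3\alpha\gamma$$
with an absolute constant $\kappa>0$ (Corollary 3.1). The order $(1-\beta)^2$ is sharp, and no lower bound proportional to $\alpha\gamma$ holds for $\beta=1$. For $\beta\le1/160$ the estimate holds in every Banach space with $\dim X\ge2$.

3. Let $\beta=0$ and $\dim X\ge2$. For quadratic operators and $\eta$ near one, the converse needs no smallness assumption on $\alpha\gamma$ (Corollary 3.2). If $D=X$ and $F'$ is Lipschitz on bounded sets, then every $\eta<1$ is safe exactly when $F$ is affine on the ball of radius $\alpha$ about the first Newton iterate (Theorem 3.2).

The discount arises because the control multiplies a change in $\log\|F(x_n)\|$ by $1+\beta$ at each later step, so early changes count more than late ones. We use this in place of a majorizing function. The Bellman equation, the passage to vanishing discount and the use of potentials to bound cycle means are standard tools of dynamic programming and ergodic optimization [2,3]. The first step of Lemma 2.5 is a Busemann-function argument of the kind used by Figiel [7]. To our knowledge, the question above has not been studied for the control (1.3).

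## 2. Preliminaries

Write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $S$ for the unit sphere of $X$. For $v\in S$ let $J(v)=\{\xi\in X^*:\|\xi\|=\xi(v)=1\}$. Let $H:X\times X\to X$ be bounded, symmetric and bilinear, and put

$$Q(s)=\tfrac12H(s,s),\qquad M=\sup_{u\in S}\|Q(u)\|.$$

Polarization gives $2M\le\|H\|\le4M$, with $\|H\|=2M$ in a Hilbert space. Define

$$c(u,v)=\max_{\xi\in J(v)}\xi\bigl(Q(v-u)\bigr),\qquad u,v\in S. \tag{2.1}$$

This function is Lipschitz in $u$, uniformly in $v$, and $|c(u,v)|\le M\|u-v\|^2\le4M$. For $\beta>0$ and $u_0\in S$, set

$$V_\beta(u_0)=\sup_{u_1,u_2,\ldots\in S}\ \sum_{n=1}^\infty\frac{\beta}{(1+\beta)^n}\,c(u_{n-1},u_n). \tag{2.2}$$

A *cycle* is a sequence $v_0,\dots,v_m=v_0$ in $S$, with repetitions allowed. For $\beta=0$ we define the value, which does not depend on $u_0$, by

$$V_0=\sup_{\text{cycles}}\ \frac1m\sum_{n=1}^m c(v_{n-1},v_n). \tag{2.3}$$

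Clearly $0\le V_\beta\le4M$.

**Lemma 2.1.** *Let $e\in S$ and $0\le\beta\le1$. Then $|V_\beta(e)-V_0|\le8M\beta$. For each $\sigma>0$ there is $\psi:S\to[-8M,8M]$ with $\psi(e)=0$ and*

$$\Bigl|\sup_{v\in S}\bigl[c(u,v)+\psi(v)\bigr]-(1+\beta)\psi(u)-V_\beta(e)\Bigr|\le\sigma\qquad\text{for each }u\in S. \tag{2.4}$$

**Proof.** Let $\beta>0$. Separating the first term of (2.2) gives

$$(1+\beta)V_\beta(u)=\sup_{v\in S}\bigl[\beta c(u,v)+V_\beta(v)\bigr]. \tag{2.5}$$

Hence $V_\beta(v)-V_\beta(u)\le8M\beta$ for all $u,v$. The function $\psi=(V_\beta-V_\beta(e))/\beta$ therefore has the required bound, and it satisfies (2.4) with $\sigma=0$.

Summing (2.4) around a cycle gives $V_0\le V_\beta(e)+8M\beta$. For the reverse inequality, follow almost maximizing points $v$ for $m$ steps and close the path with one more step. Letting $m\to\infty$ gives $V_0\ge V_\beta(e)-8M\beta$.

Finally, the function $\psi$ belonging to a small $\beta'>0$ satisfies (2.4) for $\beta=0$ with error at most $16M\beta'$. □

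**Lemma 2.2.** *If $\dim X\ge2$, then $V_0\ge M/10$. Consequently $V_\beta(e)\ge M/20$ for $\beta\le1/160$ and all $e\in S$.*

**Proof.** Choose $j(v)\in J(v)$ with $j(-v)=-j(v)$, and put $\hat c(u,v)=j(v)Q(v-u)$. Then $\hat c\le c$ and $\hat c(-u,-v)=-\hat c(u,v)$. Sum $\hat c$ around the cycle

$$v,\ u,\ v,\ u',\ -v,\ -u',\ -v,\ -u,\ v.$$

The four steps leaving $\pm v$ cancel. Since $Q(v-u)+Q(v+u)=2Q(v)+2Q(u)$, the other four give $2j(v)(Q(u)-Q(u'))\le8V_0$. As $v$ is arbitrary,

$$\|Q(u)-Q(u')\|\le4V_0\qquad\text{for all }u,u'\in S. \tag{2.6}$$

Let $b\ne0$ be a value of $Q$ on $S$, and take $u=b/\|b\|$. By (2.6), $j(u)Q(u)\ge\|b\|-4V_0$. Since $S$ is connected, some $v\in S$ satisfies $\|v+u\|=\|v-u\|$. This common norm lies in $[1,2]$, so (2.6) gives $\|Q(v-u)-Q(v+u)\|\le16V_0$. The cycle $-u,u,v,u,-v,-u$ yields

$$5V_0\ge4j(u)Q(u)+j(v)\bigl(Q(v-u)-Q(v+u)\bigr)\ge4\|b\|-32V_0.$$

Thus $M\le10V_0$. The last assertion follows from Lemma 2.1. □

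When $\beta$ is not small, the first steps in (2.2) carry much of the weight, and cycles no longer suffice. Instead we use paths along which the angle from $e$ doubles at every step.

**Lemma 2.3.** *There is an absolute constant $\kappa_0\in(0,1/20]$ such that, in every Hilbert space with $\dim X\ge2$,*

$$V_\beta(e)\ge\kappa_0(1-\beta)^2M\qquad\text{for all }e\in S\text{ and }0\le\beta<1.$$

**Proof.** By Lemma 2.2 we may assume that $\beta\ge1/160$ and $M>0$. Put $W=V_\beta/\beta$. This function is nonnegative and Lipschitz. By (2.5),

$$c(u,v)=\langle v,Q(v-u)\rangle\le(1+\beta)W(u)-W(v). \tag{2.7}$$

*Step 1: an upper bound along great circles through $e$.* Take $w\in S$ orthogonal to $e$, and put

$$u(s)=e\cos s+w\sin s,\qquad f(s)=W(u(s)),\qquad d(s)=4\sin^2(s/2).$$

Since $u(2s)-u(s)=2\sin(s/2)\,u'(3s/2)$, we have

$$c(u(s),u(2s))=d(s)T(s),\qquad T(s)=\langle u(2s),Q(u'(3s/2))\rangle.$$

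The factor $Q(u'(3s/2))$ contains only the frequencies $0$ and $3$, while $u(2s)$ has frequency $2$. Hence $T$ has mean zero over $[0,2\pi]$. Also $|T|\le M$. For $0<\tau<\pi/4$, (2.7) therefore gives

$$-2\tau M\le\int_\tau^{2\pi-\tau}\frac{(1+\beta)f(s)-f(2s)}{d(s)}\,ds. \tag{2.8}$$

The identity $1/d(t/2)+1/d(t/2+\pi)=4/d(t)$ and the inequality $f\ge0$ imply

$$\int_\tau^{2\pi-\tau}\frac{f(2s)}{d(s)}\,ds\ge2\int_{2\tau}^{2\pi-2\tau}\frac{f(t)}{d(t)}\,dt.$$

Taking $u=e$ in (2.7) gives $f\le2W(e)+Md$. Moreover, the integral of $1/d$ over $\tau\le|s|\le2\tau$ equals $1/\sin\tau$. Substitution in (2.8) yields

$$(1-\beta)\int_{2\tau}^{2\pi-2\tau}\frac{f(s)}{d(s)}\,ds\le6\tau M+\frac{4W(e)}{\sin\tau}. \tag{2.9}$$

*Step 2: a lower bound along one such circle.* By (2.7), $2W(\pm u)\ge c(\pm u,v)$. Adding these two inequalities, and also using $-v$ in place of $v$, we get

$$W(u)+W(-u)\ge m(u):=\sup_{v\in S}|\langle v,Q(v)+Q(u)\rangle|.$$

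Let $N=\sup_{v\in S}|\langle v,Q(v)\rangle|$. Then $m(u)\ge\|Q(u)\|-N$ and $m(u)\ge2|\langle u,Q(u)\rangle|$. Hence $\sup m\ge\max\{M-N,2N\}\ge2M/3$.

The function $m$ is even, bounded by $2M$, and Lipschitz with constant $2M$. Choose $w$ so that the circle passes through a point where $m\ge0.6M$. Then $\int_0^\pi m(u(s))\,ds\ge0.18M$. As $d\le4$,

$$\int_{2\tau}^{2\pi-2\tau}\frac{f(s)}{d(s)}\,ds\ge\frac14\int_{2\tau}^{\pi-2\tau}m(u(s))\,ds\ge(0.045-2\tau)M.$$

With $\tau=(1-\beta)/400$, (2.9) now gives $W(e)\ge(1-\beta)M\sin\tau/160$. Since $V_\beta(e)=\beta W(e)$ and $\beta\ge1/160$, the lemma follows. □

The next lemma shows that Lemma 2.3 has the right order as $\beta\to1$.

**Lemma 2.4.** *Let $X=\mathbb C$ and $Q(z)=z^2/2$. Then, with an absolute constant $C$,*

$$V_1(e^{is})=\sin^2(s/2),\qquad V_\beta(1)\le C(1-\beta)^2,\qquad V_0=\frac4{3\sqrt3}.$$

**Proof.** Direct calculation gives

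$$c(e^{is},e^{it})=-\cos s\,\bigl(1-\cos(t-s)\bigr)=2\sin^2\frac s2-\sin^2\frac t2-\sin^2\frac{t-2s}2.$$

Let $\beta>0$. For a path $u_n=e^{is_n}$, put $q=1/(1+\beta)$, $a_n=|\sin(s_n/2)|$ and $b_n=|\sin(s_n/2-s_{n-1})|$. Then

$$\sum_{n\ge1}q^nc(u_{n-1},u_n)=2qa_0^2+\sum_{n\ge1}q^n\bigl[(2q-1)a_n^2-b_n^2\bigr]. \tag{2.10}$$

For $\beta=1$ the maximum is $a_0^2$, attained by $s_n=2s_{n-1}$. This proves the first formula.

For the second assertion we may assume $1/2\le\beta<1$. Take $s_0=0$. From $a_n\le\min\{1,2a_{n-1}+b_n\}$ and the Cauchy–Schwarz inequality,

$$a_n^2\le2\sum_{k=1}^nk^2\min\{1,2^{n-k}b_k\}^2.$$

Let $p=\log_2(1+\beta)\in[\beta,1]$. For $0\le b\le1$, splitting the sum where $2^jb$ passes $1$ gives $\sum_{j\ge0}q^j\min\{1,2^jb\}^2\le5b^p$. Also $Ab^p-b^2\le A^{2/(2-p)}$ for $A\ge0$. Hence (2.10) is at most

$$\sum_{k\ge1}q^k\bigl[10(1-\beta)k^2b_k^p-b_k^2\bigr]\le100(1-\beta)^{2/(2-p)}\sum_{k\ge1}(2/3)^kk^4.$$

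Since $2/(2-p)\ge2-2(1-\beta)$ and $(1-\beta)^{-2(1-\beta)}$ is bounded, this is at most $C(1-\beta)^2$.

Finally, put $x=\cos s$. Maximizing over $t$ and applying the Cauchy–Schwarz inequality gives

$$c(e^{is},e^{it})+\tfrac23(\cos s-\cos t)\le\frac{|x|}3+\sqrt{\frac49-\frac{x^2}3}\le\frac4{3\sqrt3}.$$

Summing around cycles gives $V_0\le4/(3\sqrt3)$. Equality holds for the cycle formed by $e^{\pm is}$ with $\cos s=-1/\sqrt3$. □

The last lemma is needed only for Theorem 3.2.

**Lemma 2.5.** *Let $\dim X\ge2$. Suppose that $G:B(0,R)\to X$ has a Lipschitz derivative, that $G(0)=0$, $G'(0)=I$ and $\|G'-I\|\le1/9$, and that*

$$G(u)+G'(u)(v-u)\in G\bigl(\bar B(0,\|u\|)\bigr)\qquad\text{whenever }\|v\|\le\|u\|<R. \tag{2.11}$$

*Then $G$ is the identity.*

**Proof.** We examine one sphere at a time, and rescale so that it is $S$.

*Step 1: $G$ agrees with an affine map on $S$.* Let $0\ne\xi\in X^*$. Put $g=\xi\circ G-a$, where the constant $a$ is chosen so that $\sup_Sg=-\inf_Sg=:b$. There is a fixed direction in which $g$ increases everywhere, so $|g|\le b$ on $\bar B(0,1)$. With $\lambda(u)=g(u)-g'(u)u$, (2.11) gives

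$$|\lambda(u)|+\|g'(u)\|\le b\qquad\text{for each }u\in S. \tag{2.12}$$

Let $\tilde g(x)=\|x\|g(x/\|x\|)$ and $\tilde g(0)=0$. Write $N(u;z)$ for the one-sided derivative of the norm at $u$ in the direction $z$. At positive multiples of $u\in S$, the one-sided derivative of $\tilde g$ in the direction $z$ is

$$g'(u)z+\lambda(u)N(u;z). \tag{2.13}$$

By (2.12), $\tilde g$ is Lipschitz with constant $b$.

For $k\ge2$, choose $u_k\in S$ with $g(u_k)\ge b-k^{-2}$, and choose $j_k\in J(u_k)$. Then $\lambda(u_k)\ge-k^{-2}$. Let $\|z\|\le1$ and $n=\|ku_k+z\|$, so that $j_k(z)\le n-k\le1$. Taylor's formula at $u_k$ gives, uniformly in $z$,

$$\begin{aligned}\tilde g(z)&\ge\tilde g(ku_k+z)-kb\\&=k\bigl(g(u_k)-b\bigr)+g'(u_k)z+(n-k)\lambda(u_k)+O(1/k)\\&\ge\ell_k(z)-O(1/k),\end{aligned}$$

where $\ell_k=g'(u_k)+\lambda(u_k)j_k$ is linear. The same argument for $-g$ gives linear functionals $\ell_k'$ with $\tilde g\le\ell_k'+O(1/k)$ on the unit ball. Hence $\|\ell_k-\ell_k'\|=O(1/k)$, and $\tilde g$ is linear.

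This holds for every $\xi$ and every sphere. Taking even and odd parts, we obtain

$$G(u)=a_\rho+A_\rho u\quad\text{for }\|u\|=\rho,$$

with $A_\rho$ linear and $\|A_\rho-I\|\le1/9$.

*Step 2: $G'=A_1$ on $S$.* The map $u\mapsto G'(u)u$ on $S$ is a limit of radial difference quotients, each of which agrees with an affine map. Hence $\lambda=\lambda_0+m$ on $S$, with $\lambda_0$ constant and $m$ linear.

Fix $v\in S$ and choose $\xi$ with $\ell:=\xi A_1\in J(v)$. Then $\tilde g=\ell$ and $b=1$, and (2.13) equals $\ell(z)$. Together with (2.12), this shows:

$$\lambda(u)\ne0\ \Longrightarrow\ \text{the norm is Gâteaux differentiable at }u\text{ and }N(u;v)=\operatorname{sgn}\lambda(u). \tag{2.14}$$

Every plane containing $v$ contains a point $u\in S$ with $\|u+tv\|\ge1$ for all $t$. By (2.14), $\lambda(\pm u)=0$. So $\lambda_0=0$ and $m(u)=0$.

Suppose that $m(v)\ne0$. By (2.14), the convex function $t\mapsto\|u+tv\|$ then has derivative $\pm1$ at every $t\ne0$, so it equals $1+|t|$. Thus $\|v+su\|=1+|s|$, which contradicts (2.14) at $v$. Hence $m(v)=0$, and $m$ vanishes on every plane containing $v$.

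We conclude that $\lambda=0$, and (2.13) gives $\xi G'(u)=\xi A_1$ on $S$. The functionals $\xi$ used here separate points, because $A_1$ is invertible. Therefore $G'=A_1$ on $S$.

*Step 3.* We now have $G'(u)=A_{\|u\|}$ for all $u\ne0$. For $u\in S$, it follows that $a_\rho=\frac12(G(\rho u)+G(-\rho u))$ has zero derivative in $\rho$, so $a_\rho=0$. Thus $G'(x)x=G(x)$. Consequently $G(tx)/t$ is constant for $0<t\le1$, and it equals $G'(0)x=x$. □

## 3. Necessary and sufficient convergence criteria

Replacing $F$ by $F'(x_0)^{-1}F$, we assume from now on that $Y=X$ and $F'(x_0)=I$. For Lemma 3.1, Theorem 3.1 and Corollary 3.1, we suppose that $B(x_0,8\alpha)\subseteq D$ and that

$$\|F'(x)-F'(y)-H(x-y,\cdot)\|\le\omega\|x-y\|\qquad\text{for all }x,y\in B(x_0,8\alpha), \tag{3.1}$$

with $H$ as in Section 2. For a $C^2$ operator one may take $H=F''(x_0)$ and let $\omega$ be the supremum of $\|F''(x)-H\|$ on this ball. Put

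$$\gamma=\|H\|+\omega,\qquad h=\alpha\gamma,\qquad\varepsilon=h^2+\alpha\omega,\qquad u_0=F(x_0)/\alpha,$$

and assume $\gamma>0$. Then $\gamma$ is a Lipschitz constant of $F'$ on the ball, and $M\le\gamma/2$. All constants implied by $O(\cdot)$ in this section, up to Corollary 3.2, are absolute. Let

$$U=\{x\in B(x_0,8\alpha):\|F(x)\|\le3\alpha/2\}.$$

**Lemma 3.1.** *Let $h\le1/100$ and $x\in U$. Write $F(x)=\rho u$ with $\rho>0$ and $u\in S$. Let $y$ be obtained from $x$ by a step (1.2) with residual $\rho w$, where $\|w\|\le2$. Then $y\in B(x_0,8\alpha)$, and*

$$\|F(y)-\rho w\|\le8h\rho,\qquad F(y)=\rho\bigl[w+\rho Q(w-u)+O(\varepsilon)\bigr]. \tag{3.2}$$

**Proof.** On the ball we have $\|F'-I\|\le8h\le0.08$. Hence $F'$ is invertible there, and

$$\|F(x')-F(x'')\|\ge0.92\|x'-x''\|\qquad\text{for }x',x''\in B(x_0,8\alpha). \tag{3.3}$$

Thus $\|x-x_0\|\le2.5\alpha/0.92$, and $s=y-x$ satisfies $\|s\|\le3\rho/0.92$. So $y$ lies in the ball. Now

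$$F(y)-\rho w=\int_0^1\bigl(F'(x+ts)-F'(x)\bigr)s\,dt.$$

The right side has norm at most $\gamma\|s\|^2/2\le8h\rho$. By (3.1), it differs from $Q(s)$ by at most $\omega\|s\|^2/2$. Since $s=\rho(w-u)+O(h\rho)$, (3.2) follows. □

We can now state the main theorem.

**Theorem 3.1.** *There are absolute constants $h_0,K>0$ with the following property. If $0\le\beta\le1$, (3.1) holds and $\alpha\gamma\le h_0$, then*

$$\bigl|\delta^*-\alpha V_\beta(u_0)\bigr|\le K(\alpha^2\gamma^2+\alpha\omega). \tag{3.4}$$

*More precisely, let $\eta\ge0$ and $\delta=1-\eta\alpha^\beta$.*

*(i) If $\delta>\alpha V_\beta(u_0)+K\varepsilon$, then $\eta$ is safe.*

*(ii) If $0\le\delta<\alpha V_\beta(u_0)-K\varepsilon$, then some admissible sequence satisfies $\bigl|\|F(x_n)\|-\alpha\bigr|\le4h\alpha$ for all $n$.*

**Proof.** Write $V=V_\beta(u_0)$. Take $\psi$ from Lemma 2.1 with $e=u_0$ and $\sigma=h^2/\alpha$. Then $\alpha|\psi|\le4h$ and $\alpha V\le2h$. We assume $h_0\le1/100$.

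(i) Let $0\le\delta\le1$. For $x\in U$ with $F(x)=\rho u$, $\rho>0$, $u\in S$, define

$$\Phi(x)=\log(\rho/\alpha)+\rho\psi(u).$$

Then $\Phi(x_0)=0$. Suppose that $\Phi(x)\le0$, and let $y$ be an admissible successor of $x$, with residual $\rho w$. Since $\rho|\psi|\le6h$, we have $\rho\le\alpha e^{6h}$ and

$$\|w\|\le\eta\rho^\beta\le(1-\delta)e^{-\beta\rho\psi(u)}=1-\delta-\beta\rho\psi(u)+O(h^2+h\delta). \tag{3.5}$$

In particular $\|w\|\le e^{6h}$, and Lemma 3.1 shows that $y\in U$. If $F(y)=0$, all later iterates equal $y$.

Otherwise write $F(y)=\lambda\rho v$ with $v\in S$ and $0<\lambda\le2$. By (3.2), $\|w-v\|\le8h+|\lambda-1|$. Applying a functional in $J(v)$ to the second formula in (3.2) gives

$$\lambda\le\|w\|+\rho c(u,v)+O(\varepsilon+h|\lambda-1|).$$

Insert (3.5) and (2.4), and note that $\rho V\le\alpha V+O(h^2)$. The terms $\beta\rho\psi(u)$ cancel, leaving

$$\lambda-1+\rho\psi(v)-\rho\psi(u)\le\alpha V-\delta+O(\varepsilon+h\delta+h|\lambda-1|).$$

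On the other hand,

$$\Phi(y)-\Phi(x)=\log\lambda+\lambda\rho\psi(v)-\rho\psi(u),$$

and $\log\lambda\le\lambda-1-(\lambda-1)^2/4$ for $0<\lambda\le2$. The negative square absorbs the terms $O(h|\lambda-1|)$ at a cost of $O(h^2)$. Hence, for an absolute constant $K_1$,

$$\Phi(y)-\Phi(x)\le\alpha V-\delta+K_1(\varepsilon+h\delta). \tag{3.6}$$

Take $h_0\le1/(2K_1)$. The right side of (3.6) is a negative constant once

$$\delta>\frac{\alpha V+K_1\varepsilon}{1-K_1h}=\alpha V+O(\varepsilon).$$

By induction, every admissible sequence then stays in $U$, and $F(x_n)\to0$. By (3.3), it converges to a zero in $\bar B(x_0,3\alpha)$, where $F'$ is invertible. This proves (i).

(ii) Here $0\le\delta\le2h$. By (2.4), we can choose $u_1,u_2,\ldots\in S$ such that

$$c(u_n,u_{n+1})\ge V+(1+\beta)\psi(u_n)-\psi(u_{n+1})-2\sigma. \tag{3.7}$$

Put $\rho_n=\alpha(1-\alpha\psi(u_n))$, so that $|\rho_n-\alpha|\le4h\alpha$. We construct admissible iterates $x_n\in U$ with

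$$\|F(x_n)\|=\rho_n,\qquad\|F(x_n)-\alpha u_n\|\le28h\alpha. \tag{3.8}$$

These relations hold for $n=0$. Given $x_n$, let $y(\tau)$ be its successor with residual $\tau u_{n+1}$. This step is admissible for $0\le\tau\le\bar\tau$, where

$$\bar\tau=\eta\rho_n^{1+\beta}=\alpha\bigl(1-\delta-(1+\beta)\alpha\psi(u_n)+O(h^2)\bigr).$$

By Lemma 3.1,

$$\|F(y(\tau))-\tau u_{n+1}\|\le12h\alpha. \tag{3.9}$$

In particular $\|F(y(0))\|<\rho_{n+1}$. At the other endpoint, (3.2) and (3.8) give

$$F(y(\bar\tau))=\bar\tau u_{n+1}+\alpha^2Q(u_{n+1}-u_n)+O(\alpha\varepsilon).$$

Apply a functional attaining the maximum in (2.1), and use (3.7). This yields

$$\|F(y(\bar\tau))\|\ge\rho_{n+1}+\alpha\bigl(\alpha V-\delta-O(\varepsilon)\bigr)\ge\rho_{n+1},$$

provided that $K$ is large enough. By continuity, $\|F(y(\tau))\|=\rho_{n+1}$ for some $\tau\in[0,\bar\tau]$. Set $x_{n+1}=y(\tau)$. By (3.9), $|\tau-\alpha|\le16h\alpha$, and (3.8) follows for $n+1$. This proves (ii).

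Finally, decrease $h_0$ so that $\alpha V+K\varepsilon<1$. Then (i) and (ii) imply (3.4). □

The estimates of Section 2 turn this theorem into a converse of the Kantorovich-type criterion.

**Corollary 3.1.** *There is an absolute constant $\kappa\in(0,1/5]$ with the following property. Let $\dim X\ge2$. Suppose either that $X$ is a Hilbert space and $0\le\beta<1$, or that $0\le\beta\le1/160$. If (3.1) holds and*

$$\max\{\alpha\gamma,\ \omega/\gamma\}\le\kappa(1-\beta)^2, \tag{3.10}$$

*then*

$$\kappa(1-\beta)^2\alpha\gamma\le\delta^*\le3\alpha\gamma. \tag{3.11}$$

*In particular, every safe $\eta$ satisfies*

$$\alpha\gamma\le\frac{1-\eta\alpha^\beta}{\kappa(1-\beta)^2}.$$

*The factor $(1-\beta)^2$ in (3.11) is of optimal order. For $\beta=1$, the ratio $\delta^*/(\alpha\gamma)$ can be arbitrarily small, even with $\omega=0$ and $X$ a Euclidean plane.*

**Proof.** We have $M\ge(\gamma-\omega)/4\ge\gamma/8$. By Lemmas 2.2 and 2.3,

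$$\kappa_0(1-\beta)^2\gamma/8\le V_\beta(u_0)\le2\gamma.$$

By (3.10), the error in (3.4) is at most $2K\kappa(1-\beta)^2\alpha\gamma$. So (3.11) holds for a sufficiently small absolute constant $\kappa$.

For the last assertions, take $X=\mathbb C$, $F(z)=\alpha+z+z^2/2$ and $x_0=0$. Then $\gamma=1$, $\omega=0$ and $u_0=1$. Lemma 2.4 and (3.4) give $\delta^*\le C(1-\beta)^2\alpha+K\alpha^2$. Now let $\alpha\to0$. □

Suppose that $F$ is $C^2$ near a regular zero $x^*$ with $F''(x^*)\ne0$. As $x_0\to x^*$, both $\alpha$ and $\omega$ tend to zero, while $\gamma$ tends to $\|F'(x^*)^{-1}F''(x^*)\|>0$. Thus, for each fixed $\beta<1$, condition (3.10) holds at all points $x_0\ne x^*$ sufficiently near $x^*$.

For quadratic operators and $\beta=0$, the smallness assumption can be removed.

**Corollary 3.2.** *Let $\dim X\ge2$ and $\beta=0$. Let $F$ be a continuous polynomial of degree two on $X$, and put $\gamma=\|F'(x_0)^{-1}F''\|$. Then every safe $\eta\ge1-\kappa^2/10$ satisfies $\alpha\gamma\le(1-\eta)/\kappa$.*

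**Proof.** Newton's sequence converges to a regular zero. An affine change of the unknown and a rescaling of $F$ preserve the control $\|r_n\|\le\eta\|F(x_n)\|$. After such a change we may assume that the zero is $0$, that $F'(0)=I$, and that $\|F''\|=1$.

Let $0<\|z\|\le\kappa/2$, and take $z$ as the initial point. Changing the unknown by $F'(z)$ restores the normalization of this section. The resulting product $\alpha\gamma$ lies between $\|z\|/2$ and $2\|z\|$, and for $z=x_0$ it is the original product. If $\|x_0\|\le\kappa/2$, Corollary 3.1 therefore gives the assertion.

Otherwise, two consecutive Newton iterates satisfy $\|x_n\|>\kappa/2\ge\|x_{n+1}\|$. Put $y_\pm=x_n+(1\pm\eta)(x_{n+1}-x_n)$. The segment $[y_-,y_+]$ consists of admissible successors of $x_n$ and contains $x_{n+1}$. Since

$$2\eta x_n=(1+\eta)y_--(1-\eta)y_+,$$

one of its endpoints has norm greater than $\eta\kappa/2$. Hence it contains a point $z$ with $\eta\kappa/2\le\|z\|\le\kappa/2$. The number $\eta$ is safe for $z$, so Corollary 3.1 gives $1-\eta\ge\eta\kappa^2/4$. This contradicts the assumption on $\eta$. □

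Theorem 3.1 gives no positive lower bound when the second derivative vanishes. For $\beta=0$, the next theorem shows that $\delta^*$ is still positive unless $F$ is affine on a ball. It requires neither a second derivative nor any smallness.

**Theorem 3.2.** *Let $\dim X\ge2$, $D=X$ and $\beta=0$, and let $F'$ be Lipschitz on bounded sets. Then every $\eta<1$ is safe if and only if $F$ is affine on $B(x_0-F'(x_0)^{-1}F(x_0),\alpha)$.*

**Proof.** If $F$ is affine on this ball, then all iterates stay in its closure and $F(x_{n+1})=r_n$. So every $\eta<1$ is safe.

Conversely, suppose that every $\eta<1$ is safe. Newton's sequence converges to a regular zero. Change the unknown affinely so that this zero is $0$ and $F'(0)=I$. It suffices to prove that $F(x)=x$ on $B(0,\|x_0\|)$. Indeed, the derivatives at the zero and at $x_0$ then coincide, so this is the ball in the statement.

Call a step from $x$ to $y$ *strict* if $\|F(x)+F'(x)(y-x)\|<\|F(x)\|$. Call a point *reachable* if a finite chain of strict steps leads to it from $x_0$. Finitely many strict steps are all admissible for some $\eta<1$. Therefore:

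$$\text{no reachable point lies on a closed chain of strict steps.} \tag{3.12}$$

Let $\rho_0\ge0$ be the largest $\rho\le\|x_0\|$ such that $F$ is the identity on $B(0,\rho)$. Suppose that $\rho_0<\|x_0\|$. By the Lipschitz condition, we can choose $\rho_1\in(\rho_0,\|x_0\|)$ such that, on $B(0,\rho_1)$,

$$\|F'(x)-I\|\le\tfrac1{10},\qquad\|F(x)-x\|\le\tfrac1{10}\max\{\|x\|-\rho_0,0\}.$$

Put $R_1=\rho_0+0.9(\rho_1-\rho_0)$. By the contraction principle, $F$ has an inverse $G:B(0,R_1)\to B(0,\rho_1)$. Its derivative is Lipschitz and satisfies $\|G'-I\|\le1/9$.

All points of the polygonal line through the Newton iterates are reachable. So there is a reachable $x$ with $\rho_0<\|x\|<(\rho_0+\rho_1)/2$. For this point, $R:=\|F(x)\|$ lies in $(\rho_0,R_1)$, and $x=G(F(x))$.

We claim that, if $0<\|u'\|<\|u\|<R_1$, then a chain of strict steps leads from $G(u)$ to $G(u')$. Since $\dim X\ge2$, there is a Lipschitz path $p:[0,1]\to X$ from $u$ to $u'$ along which the norm decreases at a constant rate. The step from $G(p(k/m))$ to $G(p((k+1)/m))$ has residual $p((k+1)/m)+O(m^{-2})$. For large $m$ all these steps are strict, which proves the claim. In particular, $G(u)$ is reachable whenever $0<\|u\|<R$.

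Fix such a point $u$, and let $y=G(u)+G'(u)(v-u)$ with $\|v\|<\|u\|$. Every point of the segment $(G(u),y]$ is a strict successor of $G(u)$. The set $G(\bar B(0,\|u\|))$ is closed and lies in the open set $G(B(0,R_1))$. If it did not contain $y$, the segment would contain a point $G(u')$ with $\|u\|<\|u'\|<R_1$. The claim would lead from $G(u')$ back to $G(u)$, contradicting (3.12).

Thus (2.11) holds for $\|v\|<\|u\|<R$, and by closedness also for $\|v\|=\|u\|$. By Lemma 2.5, $G$, and hence $F$, is the identity on $B(0,R)$. This contradicts $R>\rho_0$. □

## 4. Concluding remarks

We first compare Theorem 3.1 with known criteria as $h=\alpha\gamma\to0$. For $\beta=0$, the criterion (1.4) gives $\delta^*\le(1+o(1))\sqrt{8h}$. So does the condition $\eta\le(1-\sqrt{2h})/(1+\sqrt{2h})$ of Ferreira and Svaiter [6]. Guo's criterion [8],

$$h\le\frac{(4\eta+5)^{3/2}-2\eta^2-14\eta-11}{(1+\eta)(1-\eta)^2},$$

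gives $\delta^*\le(27/2+o(1))h$. When also $\omega/\gamma\to0$, Theorem 3.1 gives $\delta^*\le(2+o(1))h$ for every $\beta\in[0,1]$, and it identifies the coefficient for each equation.

The bound $2$ is attained. In $\mathbb R^2$ with the maximum norm, take $Q(s)=(s_2^2/2,0)$ and $u_n=(1,(-1)^n)$. Then $\|H\|=1$ and $c(u_{n-1},u_n)=2$ for all $n$.

Two hypotheses of Theorem 3.2 and Corollary 3.2 cannot be omitted.

- *Dimension at least two.* For $F(x)=x^2-1$ on $\mathbb R$ and $x_0>0$, an admissible step with $\beta=0$ has the form $x\mapsto(1-t/2)x+t/(2x)$ with $|t-1|\le\eta$. It decreases $|\log x|$, uniformly on compact subsets of $(0,\infty)\setminus\{1\}$. So every $\eta<1$ is safe.
- *Regularity of the limit.* For $F(z)=z^2$ on $\mathbb C$, the steps are $z\mapsto z(1+w)/2$ with $|w|\le\eta$. All admissible sequences converge to the singular zero whenever $\eta<1$.

Our results concern the worst admissible residuals, and the quantitative ones apply when $\eta\alpha^\beta$ is close to one. A particular linear solver may behave better. We have not optimized the absolute constants, and $\kappa$ is very small. We do not know whether Corollary 3.1 holds in all Banach spaces of dimension at least two when $1/160<\beta<1$.

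We close with an example in which the dependence on $\beta$ can be seen explicitly.

**Example 4.1.** Let $F(z)=z^2-1$ on $\mathbb C$, and let $x_0=1+te^{is}$ with $t\downarrow0$. Then $\alpha=t+O(t^2)$, $u_0=e^{is}+O(t)$, $Q(z)=z^2/(2x_0)$ and $\omega=0$. Theorem 3.1 and Lemma 2.4 give

$$\delta^*=\frac{4}{3\sqrt3}\,t+O(t^2)\quad\text{for }\beta=0,\qquad\qquad\delta^*=t\sin^2\frac s2+O(t^2)\quad\text{for }\beta=1.$$

For real $x_0>1$, Lemmas 2.3 and 2.4 show that $\lim_{t\downarrow0}\delta^*/t$ lies between two positive constant multiples of $(1-\beta)^2$. Thus, for this one equation, a margin proportional to $\alpha\gamma$ is needed for every $\beta<1$, whereas a margin of order $(\alpha\gamma)^2$ suffices for $\beta=1$.
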